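\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\Rr}{\mathcal R}
\newcommand{\hR}{\widehat{\mathcal R}}
\newcommand{\Hh}{\mathcal H}
\newcommand{\Xx}{\mathcal X}
\newcommand{\Pp}{\mathcal P}
\newcommand{\Ee}{\mathcal E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Poi}{\operatorname{Poi}}

\title{Optimal rates for learning from a single graph\\ under risk-transferability alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

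\begin{abstract}
A node-level predictor is \emph{risk-transferable} when its expected risk on a random graph converges as the graph grows. Keriven and Viegas recently built a theory of learning from one graph on this notion. Their generalization bounds, however, also ask the predictions to be stable and to converge. This leaves open what can be learned from risk-transferability itself.

We settle this question on dense latent position graphs, with upper and lower bounds that match up to logarithms. Suppose that expected risks converge at rate $n^{-\beta}$. Empirical risk minimization can be inconsistent, however large $\beta$ is. If the rate only holds on the model that generated the data, the optimal learning exponent is $\beta/(1+2\beta)$. If it holds on every model, the optimal exponent is $3\beta/(3+2\beta)$ up to $\beta=1/2$, then $3\beta/4$ up to $\beta=2/3$, and $1/2$ afterwards. The usual transfer rate $n^{-1/2}$ thus gives the learning rate $n^{-3/8}$, attained by training on induced subgraphs with about $n^{3/4}$ nodes. The proof rests on a dimension-free inequality: a bounded statistic whose mean is small under every i.i.d.\ law has small Hoeffding components of orders one and two. This fails at order three.
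\end{abstract}

\section{Introduction}

In inductive node-level learning, a predictor is often trained on one labelled graph and then used on other, larger graphs. Keriven and Viegas \cite{KV} give this problem a statistical framework. They call a predictor \emph{risk-transferable} if its expected risk $\Rr^{(n)}$ on graphs of size $n$ has a limit $\Rr$, and they measure generalization by this limit. For Empirical Risk Minimization (ERM) over a class $\Hh$, they split the excess risk into transferability, estimation and approximation errors.

Risk-transferability is attractive because it only concerns one sequence of numbers. To obtain rates, however, \cite{KV} uses two further properties. The transferability error is bounded through \emph{latent-convergence}, that is, convergence of the prediction at each node. The estimation error is bounded through \emph{stability} under a change of one node or edge. Can these properties be dropped, and at what cost?

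We show that they can, provided the algorithm is changed, and we compute the cost. Our main result concerns predictors whose risk transfers at rate $n^{-\beta}$ on all dense latent position models. The best possible rate for selecting among them, or for estimating their limit risk, is $n^{-\gamma(\beta)}$ up to logarithms, where
\begin{equation}\label{eq:gamma}
\gamma(\beta)=
\begin{cases}
3\beta/(3+2\beta) & \text{if } 0<\beta\le 1/2,\\
3\beta/4 & \text{if } 1/2\le\beta\le 2/3,\\
1/2 & \text{if } \beta\ge 2/3.
\end{cases}
\end{equation}
This is faster than the classical bias-variance trade-off for subsampling: \textbf{a bound on the bias, if it holds on every model, also controls a part of the variance}. Yet for $\beta<2/3$ it is slower than $n^{-\beta}+n^{-1/2}$. So \textbf{no selection rule achieves ``transferability error plus $n^{-1/2}$''} without a further assumption, even when $\Hh$ has two elements.

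\paragraph{Outline.} Sec.~\ref{sec:setting} recalls the framework and shows that ERM can fail. Sec.~\ref{sec:single} treats transferability on one model, which is elementary and serves as a baseline. Sec.~\ref{sec:uniform} contains the main results, namely the inequality on Hoeffding components and the two bounds giving \eqref{eq:gamma}. Tab.~\ref{tab:rates} collects the rates. Proofs are deferred to the Appendix.

\paragraph{Related work.} Transferability of Graph Neural Networks (GNNs) is usually proved by showing that their outputs converge \cite{KBV,Levie,Ruiz}. Convergence of expected risks appears in \cite{Ma} for graph metanetworks, and is made into a definition in \cite{KV}, which contains no minimax lower bounds. Tahmasebi and Weber \cite{TW} obtain minimax rates for size generalization under source conditions, a different kind of assumption. Training on sampled subgraphs or on smaller graphs is common, mainly to save computation \cite{Cervino,Saint}. Here it has a statistical role.

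Our estimator is a U-statistic \cite{Hoeffding}, or an instance of subagging \cite{BY}. The closest statistical results are those of B\"uhlmann and Yu \cite{BY} and Politis \cite{Politis}, who balance the bias against a variance reduction by the factor $m/n$ for subsamples of size $m$. Without an assumption on the variance, this gives the exponent $\beta/(1+2\beta)$. The upper bound in Sec.~\ref{sec:single} is their argument, and Sec.~\ref{sec:uniform} improves on it.

We also borrow several techniques. Treating an average over $M$ random atoms as a polynomial in $1/M$ is the small-range method of Zhandry \cite{Zhandry}. Combining such expansions with Markov's polynomial inequality is as in \cite{CGTV}, and the passage from a grid to an interval goes back to \cite{EZ}. The lower bounds use testing between mixtures \cite{Tsybakov} and the small operator norm of a random tensor \cite{TS}.

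\section{Risk-transferability as the only assumption}\label{sec:setting}

\paragraph{Settings.} A labelled graph $G=(A,Z,Y)$ consists of a symmetric adjacency matrix with zero diagonal, node features $z_i$ and labels $y_i$. A \emph{predictor} $h$ is a measurable permutation-equivariant map that takes $(A,Z)$ of any size and returns one prediction per node. The loss $\ell$ takes values in $[0,1]$. On a graph with $n$ nodes, the empirical risk is
\[
\hR(h;G)=\frac1n\sum_{i=1}^n\ell\big(h(A,Z)_i,y_i\big).
\]
Our upper bounds hold for any fixed spaces of features and labels. All negative results use binary labels, predictions in $[0,1]$, and the absolute loss, which can be written
\begin{equation}\label{eq:abs}
|\hat y-y|=\tfrac12+(1-2y)\big(\hat y-\tfrac12\big).
\end{equation}

\subsection{Background and two notions of transfer rate}

In a dense \emph{Latent Position Model} (LPM) $\Pp$, the triples $(x_i,z_i,y_i)$ are i.i.d.\ and the $x_i$ are hidden. Given these triples, the edges are independent with $a_{ij}\sim\mathrm{Ber}(w(x_i,x_j))$, for a symmetric measurable kernel $w$ with values in $[0,1]$ that does not depend on $n$. Everything below also holds for weighted edges $a_{ij}=w(x_i,x_j)$. By a \emph{block model} we mean an LPM with a finite latent space, in which edges, features and labels are deterministic functions of the latent variables.

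Let $\Rr^{(m)}(h)=\EE\,\hR(h;G)$ for a graph $G$ of size $m$ drawn from $\Pp$.

\begin{definition}\label{def:transfer}
Let $\beta>0$ and $C_0\ge1$. A predictor $h$ is \textbf{$\beta$-transferable on $\Pp$} with constant $C_0$ if there is a number $\Rr(h)$ such that
\[
|\Rr^{(m)}(h)-\Rr(h)|\le C_0\,m^{-\beta}\qquad\text{for all } m\ge1 .
\]
It is \textbf{uniformly $\beta$-transferable} if this holds on every LPM with the same $C_0$.
\end{definition}

The first notion is a bound on the transferability error of \cite{KV}. The second is a property of the predictor alone, so it can be checked without knowing the model. For example, a GNN with aggregation matrix $A/n$, bounded features, and Lipschitz activations and loss is uniformly $\frac12$-transferable.\footnote{Include $z_i$ in $x_i$, and let $e_k$ be the expected distance at one node between layer $k$ and its continuous limit $f^{(k)}$. The terms $a_{1j}f^{(k-1)}(x_j)$, $j\geq 2$, are bounded and i.i.d.\ given $x_1$, and $0\le a_{1j}\le1$. Hence $e_k\le C(e_{k-1}+m^{-1/2})$, with $C$ independent of the model.}

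The learner observes one graph of size $n$. It must either \emph{estimate} $\Rr(h)$, or \emph{select} $\hat h\in\Hh$ with small excess risk
\[
\Rr(\hat h)-\Rr^{\Hh},\qquad \Rr^\Hh=\inf_{h\in\Hh}\Rr(h).
\]
This is the part of the decomposition of \cite{KV} that does not involve the approximation error.

For comparison, $h$ is latent-convergent at rate $n^{-\beta}$ if the expected distance from $h(A,Z)_1$ to some $f(x_1)$ is $O(n^{-\beta})$. For a Lipschitz loss, comparing with the i.i.d.\ average of the $\ell(f(x_i),y_i)$ then gives $\EE|\hR(h;G)-\Rr(h)|=O(n^{-\beta}+n^{-1/2})$.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcccc}
\toprule
& & \multicolumn{2}{c}{\textbf{Case $\beta=1/2$}} & \\
\textbf{Assumption at rate $n^{-\beta}$} & \textbf{Exponent} & Rate & Subgraph size & \textbf{Lower bound}\\
\midrule
Latent-convergence & $\min(\beta,1/2)$ & $n^{-1/2}$ & $n$ & not studied here\\
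Uniform risk-transferability & $\gamma(\beta)$ & $n^{-3/8}$ & $n^{3/4}$ & Thm.~\ref{thm:lower}\\
Risk-transferability on $\Pp$ & $\beta/(1+2\beta)$ & $n^{-1/4}$ & $n^{1/2}$ & Thm.~\ref{thm:single}\\
\bottomrule
\end{tabular}
\caption{Rates for selecting among a fixed number of predictors from one graph, up to logarithms.}\label{tab:rates}
\end{table}

\subsection{ERM can fail}

\begin{proposition}\label{prop:erm}
For every $\beta>0$, there are two uniformly $\beta$-transferable predictors on graphs with binary features, and a fixed block model, such that ERM over these two predictors has excess risk $1/4$ with probability tending to $1/2$.
\end{proposition}

We therefore replace the empirical risk by the \textbf{subgraph risk}
\begin{equation}\label{eq:subrisk}
\hR_m(h)=\binom nm^{-1}\sum_{I\subset[n],\,|I|=m}\hR(h;G[I]),
\end{equation}
in which $h$ is run anew on each induced subgraph $G[I]$. Its expectation is $\Rr^{(m)}(h)$. Using $n$ independent random subsets instead of all of them adds at most $1/n$ to the variance, which does not affect our rates.

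\section{Transferability on one model}\label{sec:single}

When nothing is known about $h$ on other models, the classical trade-off is optimal.

\begin{theorem}\label{thm:single}
Let $\beta>0$.
\begin{enumerate}
\item If $h$ is $\beta$-transferable on $\Pp$ and $m=\lceil n^{1/(1+2\beta)}\rceil$, then
\[
\|\hR_m(h)-\Rr(h)\|_{L^2}\le (C_0+2)\,n^{-\beta/(1+2\beta)}.
\]
\item For every $n$, there are two block models without features, and a class $\Hh$ of two predictors that are $\beta$-transferable on both with $C_0=1$, such that every learner satisfies
\[
\Rr(\hat h)-\Rr^\Hh\ge c\,n^{-\beta/(1+2\beta)}
\]
with probability at least $1/3$ on one of the two models. Here $c>0$ is absolute, and $\hat h$ may be any risk-transferable predictor, inside $\Hh$ or not.
\end{enumerate}
\end{theorem}

The example consists of two cliques of nearly equal sizes, and the predictors try to detect the larger one. Their risk transfers quickly only because the sizes are so close. Uniform transferability rules this example out.

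\section{Uniform transferability}\label{sec:uniform}

From now on, put $\bar\beta=\min(\beta,1/2)$, so that \eqref{eq:gamma} reads $\gamma=\min\{1/2,\ 3\beta/(3+2\bar\beta)\}$.

\subsection{A small mean controls two orders of fluctuation}

Let $F:\Xx^m\to\RR$ be symmetric and let $X_1,X_2,\dots$ be i.i.d.\ with law $P$. Hoeffding's decomposition writes $F(X_1,\dots,X_m)=\sum_{I\subset[m]}F_{|I|}(X_I)$, where each $F_k$ is symmetric and centered in each variable. Put $W_k=\binom mk\EE F_k^2$, with $W_k=0$ for $k>m$. If $U_nF$ is the average of $F$ over all $m$-subsets of $n$ samples, then \cite{Hoeffding,Lee}
\begin{equation}\label{eq:hoeffding}
\Var F=\sum_{k\ge1}W_k,\qquad
\Var U_nF=\sum_{k=1}^m\frac{\binom mk}{\binom nk}W_k\le\sum_{k\ge1}\Big(\frac mn\Big)^kW_k .
\end{equation}
Subsampling thus removes high orders much faster than low ones. The next theorem shows that the two lowest orders are controlled by expectations.

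\begin{theorem}\label{thm:levels}
Let $\Xx$ be finite, $F:\Xx^m\to[-1,1]$ symmetric, and $0<\epsilon\le1$. Assume that $|\int F\,dQ^{\otimes m}|\le\epsilon$ for \textbf{every} probability distribution $Q$ on $\Xx$. Then for every $P$, with $\Lambda=2+\log(m/\epsilon)$,
\[
W_1+W_2\le C\Lambda^{22}\epsilon^2,\qquad W_3\le C\Lambda^{26}\,m\,\epsilon^2 .
\]
The constant $C$ is absolute. In particular, it does not depend on $\Xx$ or $P$.
\end{theorem}

The main difficulty is $W_2$, which is the squared Hilbert--Schmidt norm of a Hessian. Perturbing $P$ in one direction only gives access to the operator norm. Random perturbations reach the Hilbert--Schmidt norm, but on a large space they make probabilities negative. We alternate two steps to get around this. The first replaces a part of $P$ by a measure with few atoms. The second applies a Gaussian perturbation outside an exceptional set, whose mass is halved at each round.

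\subsection{Upper bound}

\begin{theorem}\label{thm:upper}
Let $h$ be uniformly $\beta$-transferable and $n\ge2$. Let $m$ be the largest power of two not exceeding $n^{3/(3+2\bar\beta)}$. On every LPM,
\[
\|\hR_m(h)-\Rr(h)\|_{L^2}\le C\,n^{-\gamma(\beta)}\log^{14}n,
\]
where $C$ depends only on $\beta$ and $C_0$.
\end{theorem}

For $\beta\le1/2$, the exponent balances the bias $m^{-\beta}$ against a third-order fluctuation $(m/n)^{3/2}$, in place of the first-order fluctuation $(m/n)^{1/2}$ of Sec.~\ref{sec:single}. The standard median device turns this into a bound by covering numbers, as in \cite{KV}, but with no stability assumption.

\begin{corollary}\label{cor:class}
Let the loss be $L_\ell$-Lipschitz in the prediction, and let all $h\in\Hh$ be uniformly $\beta$-transferable with the same $C_0$. Let $\Hh_0\subset\Hh$ be an $n^{-1/2}$-net of size $\mathcal N$, for the supremum distance over nodes and graphs of size $n$. For $\delta\in(0,1)$, assume $B=\lceil8\log(\mathcal N/\delta)\rceil\le n/2$. Take $B$ disjoint groups of $\lfloor n/B\rfloor$ nodes, compute the estimator of Thm.~\ref{thm:upper} in each, and let $\hat h$ minimize their median over $\Hh_0$. With probability at least $1-\delta$,
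\[
\Rr(\hat h)-\Rr^\Hh\le C\,(B/n)^{\gamma(\beta)}\log^{14}n,
\]
where $C$ depends only on $\beta$, $C_0$ and $L_\ell$.
\end{corollary}

\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
For every $\beta>0$, there are $c>0$ and a fixed pair $\Hh=\{h_+,h_-\}$ of uniformly $\beta$-transferable predictors, with $C_0=1$, such that the following holds for all large $n$. For every possibly randomized rule selecting $\hat h\in\Hh$ from a labelled graph of size $n$, there is a block model without node features on which
\[
\PP\Big(\Rr(\hat h)-\Rr^\Hh\ge c\,n^{-\gamma(\beta)}\log^{-6}n\Big)\ge\frac13 .
\]
The same bound holds for the error of every estimator of $\Rr(h_+)$.
\end{theorem}

In the hard models, a node reveals three signs attached to one of $N$ sites. These signs are correlated, positively or negatively, with a fixed random tensor of order three. The direction of the correlation decides which predictor is better, and it cannot be recovered from much fewer than $N^{2/3}$ nodes. A random tensor correlates only weakly with \emph{any} assignment of signs, and this is what makes the predictors transfer on every model.

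\begin{remark}
The factor $m$ in the bound on $W_3$ cannot be replaced by $m^{1-c}$ for any $c>0$. Otherwise the proof of Thm.~\ref{thm:upper}, with $\beta=1/2$ and subgraphs of size $n^{3/4+c'}$ for a small $c'>0$, would contradict Thm.~\ref{thm:lower}.
\end{remark}

\section{Conclusion and outlooks}

On dense LPMs, risk-transferability is enough to learn from one graph, provided the loss is averaged over induced subgraphs. The optimal exponent depends on whether the transfer rate holds on one model or on all of them. In the second case it is set by third-order fluctuations, and it reaches $1/2$ exactly when $\beta\ge2/3$. The hard predictors are not standard GNNs. Their role is to show that the near-$n^{-1/2}$ guarantees of \cite{KV} cannot be derived from the $n^{-1/2}$ transfer rate and the size of the class alone.

\paragraph{Outlooks.} We have not optimized the logarithms or the dependence on $\log\mathcal N$. Thm.~\ref{thm:lower} concerns risk estimation and selection within $\Hh$, as in \cite{KV}. Unlike Thm.~\ref{thm:single}, it does not cover learners that may leave the class. Finally, when the kernel depends on $n$, an induced subgraph no longer has the law of a smaller graph from the model, so sparse LPMs call for a different estimator.

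{\small
\begin{thebibliography}{99}
\bibitem{BY} P. B\"uhlmann and B. Yu. Analyzing bagging. \emph{Annals of Statistics}, 30(4), 2002.
\bibitem{Cervino} J. Cervi\~no, L. Ruiz and A. Ribeiro. Learning by transference: training graph neural networks on growing graphs. arXiv:2106.03693, 2021.
\bibitem{CGTV} C.-F. Chen, J. Garza-Vargas, J. Tropp and R. van Handel. A new approach to strong convergence. arXiv:2405.16026, 2024.
\bibitem{EZ} H. Ehlich and K. Zeller. Schwankung von Polynomen zwischen Gitterpunkten. \emph{Mathematische Zeitschrift}, 86, 1964.
\bibitem{Hoeffding} W. Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics}, 19(3), 1948.
\bibitem{KBV} N. Keriven, A. Bietti and S. Vaiter. Convergence and stability of graph convolutional networks on large random graphs. \emph{NeurIPS}, 2020.
\bibitem{KV} N. Keriven and Y. Viegas. A theory of inductive node-level generalization from a single large graph. arXiv:2611.30937, 2026.
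\bibitem{Lee} A. J. Lee. \emph{U-Statistics: Theory and Practice}. Marcel Dekker, 1990.
\bibitem{Levie} R. Levie, W. Huang, L. Bucci, M. Bronstein and G. Kutyniok. Transferability of spectral graph convolutional neural networks. \emph{JMLR}, 22, 2021.
\bibitem{Ma} Y. Ma, A. Dayan, Y. Eitan, H. Maron and S. Villar. Transferable graph metanetworks. arXiv:2610.00420, 2026.
\bibitem{Politis} D. N. Politis. Scalable subsampling: computation, aggregation and inference. arXiv:2112.06434, 2021.
\bibitem{Ruiz} L. Ruiz, L. Chamon and A. Ribeiro. Graphon neural networks and the transferability of graph neural networks. \emph{NeurIPS}, 2020.
\bibitem{TW} B. Tahmasebi and M. Weber. Dimension-free scaling laws for size generalization: an exponential separation. arXiv:2610.19279, 2026.
\bibitem{TS} R. Tomioka and T. Suzuki. Spectral norm of random tensors. arXiv:1407.1870, 2014.
\bibitem{Tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
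\bibitem{Saint} H. Zeng, H. Zhou, A. Srivastava, R. Kannan and V. Prasanna. GraphSAINT: graph sampling based inductive learning method. \emph{ICLR}, 2020.
\bibitem{Zhandry} M. Zhandry. How to construct quantum random functions. \emph{FOCS}, 2012.
\end{thebibliography}}

\appendix
\section*{Appendix}

App.~\ref{app:levels} proves Thm.~\ref{thm:levels} and does not involve graphs. App.~\ref{app:upper} deduces the upper bounds. App.~\ref{app:lower} contains all the negative results.

\section{Hoeffding components: proof of Thm.~\ref{thm:levels}}\label{app:levels}

In this section, $C$ is an absolute constant that may change from line to line.

\subsection{Reduction to Poisson samples}

For $f:\mathbb N^\Xx\to[-1,1]$ and $q\in\RR_+^\Xx$, define the \emph{transform} $\Phi(q)=\EE f(\Pi)$, where the counts $\Pi_a\sim\Poi(q_a)$ are independent. Call $f$ \emph{$\epsilon$-flat} if $|\Phi|\le\epsilon$ on $\RR_+^\Xx$. Write $q(S)=\sum_{a\in S}q_a$. For a tensor $T$ of order $k$, put $\|T\|_q^2=\sum q_{a_1}\cdots q_{a_k}T_{a_1\dots a_k}^2$, with associated inner product $\langle\cdot,\cdot\rangle_q$. Products of vectors are taken entrywise.

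\begin{proposition}\label{prop:poisson}
Let $\Lambda\ge2$, $\epsilon\ge e^{-\Lambda}$ and $1\le m\le e^\Lambda$. If $f$ is $\epsilon$-flat and $q(\Xx)=m$, then
\[
\|\nabla\Phi(q)\|_q\le C\Lambda^2\epsilon,\qquad
\|\nabla^2\Phi(q)\|_q\le C\Lambda^{11}\epsilon,\qquad
\|\nabla^3\Phi(q)\|_q\le C\Lambda^{13}\sqrt m\,\epsilon .
\]
\end{proposition}

\begin{proof}[Proof of Thm.~\ref{thm:levels} from Prop.~\ref{prop:poisson}]
View $\Pi$ as a sample of points. Let $f(\Pi)$ be the average of $F$ over its $m$-subsets, or $0$ if there are fewer than $m$ points. For a probability distribution $Q$ and $s\ge0$,
\[
\Phi(sQ)=\PP(\Poi(s)\ge m)\int F\,dQ^{\otimes m},
\]
so $f$ is $\epsilon$-flat. Take $q=mP$. We have $\pi:=\PP(\Poi(m)\ge m)\ge1/2$, because an integer Poisson mean is also a median. For every small $g$ with $\int g\,dP=0$, Taylor's formula and Hoeffding's decomposition give
\[
\sum_k\frac{m^k}{k!}\langle\nabla^k\Phi(q),g^{\otimes k}\rangle_P=\Phi(q(1+g))=\pi\sum_k\binom mk\langle F_k,g^{\otimes k}\rangle_P .
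\]
By polarization, $\pi\binom mkF_k$ is the orthogonal projection of $\frac{m^k}{k!}\nabla^k\Phi(q)$, in $L^2(P^{\otimes k})$, onto the tensors centered in each variable. Hence $W_k\le C\|\nabla^k\Phi(q)\|_q^2$ for $k\le3$.
\end{proof}

We now prove Prop.~\ref{prop:poisson}, and keep its assumptions until the end of the section.

\subsection{Analytic tools and the first order}

The transform extends to an entire function, and $\partial_a\Phi$ is the transform of $\Delta_af=f(\cdot+e_a)-f$. Partial derivatives of order $k$ are therefore bounded by $2^k$ on $\RR_+^\Xx$. Taylor's formula gives
\begin{equation}\label{eq:l1}
|\Phi(q+v)-\Phi(q)|\le e^{2\|v\|_1}-1\qquad(q\in\RR_+^\Xx,\ v\in\mathbb C^\Xx).
\end{equation}
Next, let $g$ be a real random vector, $g'$ an independent copy, and $\Ee$ an event on which $g$ is bounded. For $z\in\mathbb C$,
\begin{equation}\label{eq:l2}
\big|\EE\,1_\Ee\,\Phi(q(1+zg))\big|^2\le\EE\exp\big(|z|^2\langle g,g'\rangle_q\big).
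\end{equation}
Indeed, $\Phi(q(1+zg))=\EE_\Pi[f(\Pi)\mathcal L_g]$ with $\mathcal L_g=\prod_a(1+zg_a)^{\Pi_a}e^{-zq_ag_a}$. Moreover $\EE_\Pi[\mathcal L_g\overline{\mathcal L_{g'}}]=\exp(|z|^2\langle g,g'\rangle_q)$. The Cauchy--Schwarz inequality in $\Pi$ gives \eqref{eq:l2}.

We use Markov's polynomial inequality: a real polynomial $p$ of degree at most $d$ satisfies $\max_{[0,1]}|p'|\le2d^2\max_{[0,1]}|p|$. Fix $d=\lceil11\Lambda\rceil$.

\begin{lemma}\label{lem:markov}
Let $\phi$ be entire, real on $\RR$, and bounded by $e^{5\Lambda}$ on $|z|\le2$. Its Taylor polynomial $p$ of degree $d$ at $0$ satisfies $|\phi-p|\le e^{-2\Lambda}$ on $[0,1]$. If also $|\phi|\le4\epsilon$ on $[0,1]$, then $|\phi'(0)|\le C\Lambda^2\epsilon$ and $|\phi''(0)|\le C\Lambda^4\epsilon$.
\end{lemma}
\begin{proof}
By Cauchy's estimates, the remainder is at most $e^{5\Lambda}2^{-d}\le e^{-2\Lambda}$. In the second case $|p|\le5\epsilon$ on $[0,1]$, and we apply Markov's inequality once or twice.
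\end{proof}

Apply the lemma to $\phi(z)=\Phi(q+ze_a)$, for an arbitrary $q\in\RR_+^\Xx$, using \eqref{eq:l1}. It gives $|\partial_a\Phi|\le C\Lambda^2\epsilon$ on $\RR_+^\Xx$. In other words,
\begin{equation}\label{eq:pin}
\tfrac12\Delta_af\ \text{ is $C\Lambda^2\epsilon$-flat for every } a .
\end{equation}
Now let $v=\nabla\Phi(q)$. If $v\ne0$, put $g=v/(\|v\|_\infty+\|v\|_q)$. Since $\|g\|_\infty\le1$ and $\|g\|_q\le1$, flatness and \eqref{eq:l2} allow us to apply the lemma to $\Phi(q(1+zg))$. We get
\[
\|v\|_q^2\le C\Lambda^2\epsilon\,(\|v\|_\infty+\|v\|_q).
\]
Together with $\|v\|_\infty\le C\Lambda^2\epsilon$, this proves the first bound of Prop.~\ref{prop:poisson}. Applying that bound to \eqref{eq:pin} also yields
\begin{equation}\label{eq:row}
\|\nabla\partial_a\Phi(q)\|_q\le C\Lambda^4\epsilon\qquad\text{for every } a .
\end{equation}

\subsection{The second order}

For $S\subset\Xx$, we measure the part of the Hessian that touches $S$ by
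\[
E(q,S)=\Big(\sum_{(a,b):\ a\in S\text{ or }b\in S}q_aq_b\,\big(\partial_{ab}\Phi(q)\big)^2\Big)^{1/2}.
\]
In the next two lemmas, $q$ is any intensity with $q(\Xx)=m$.

\begin{lemma}[Sets with few atoms]\label{lem:rank}
Suppose that $S$ contains at most $r$ points of the support of $q$. For every $L\ge1$, there is a set $S'$ with
\[
q(S')\le\sqrt{2r}/L\qquad\text{and}\qquad E(q,S)\le E(q,S')+CL\Lambda^5\epsilon .
\]
\end{lemma}

\begin{proof}
Restrict all indices to the support of $q$, and put $H_{ab}=\sqrt{q_aq_b}\,\partial_{ab}\Phi(q)$. We first show that every positive semidefinite matrix $\Sigma$ with Frobenius norm $\|\Sigma\|_F\le1$ and diagonal $\Sigma_{aa}\le Lq_a$ satisfies
\begin{equation}\label{eq:claim}
|\operatorname{tr}(H\Sigma)|\le\eta:=CL\Lambda^5\epsilon .
\end{equation}
Let $\xi\sim\mathcal N(0,\Sigma)$ and $g_a=\xi_a/\sqrt{q_a}$, so that $\Var g_a\le L$. Put $\sigma=(16L\Lambda)^{-1/2}$ and
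\[
\Ee=\Big\{\sum_aq_a(\sigma|g_a|-1)_+\le e^{-\Lambda}\Big\},\qquad
\phi(z)=\EE\,1_\Ee\,\Phi\big(q(1+z\sigma g)\big).
\]
The Gaussian tail gives $\EE(\sigma|g_a|-1)_+\le e^{-8\Lambda}$, hence $\PP(\Ee^c)\le me^{-7\Lambda}\le e^{-6\Lambda}$. The vector $g$ is bounded on $\Ee$, so $\phi$ is entire.

On $\Ee$ and for $z\in[0,1]$, the negative part of $q(1+z\sigma g)$ has $\ell^1$ norm at most $e^{-\Lambda}$. Flatness at the positive part and \eqref{eq:l1} give $|\phi(z)|\le\epsilon+3e^{-\Lambda}\le4\epsilon$. For $|z|\le2$, let $\lambda_i$ be the eigenvalues of $\Sigma$. Since $\sum\lambda_i^2\le1$ and $|z|\sigma\le1/2$, \eqref{eq:l2} gives
\[
|\phi(z)|^2\le\EE e^{|z|^2\sigma^2\langle\xi,\xi'\rangle}=\prod_i\big(1-|z|^4\sigma^4\lambda_i^2\big)^{-1/2}\le2 .
\]
Lemma~\ref{lem:markov} therefore yields $\sigma^2|\EE1_\Ee\,\xi^\top H\xi|=|\phi''(0)|\le C\Lambda^4\epsilon$. Finally, $|\xi^\top H\xi|\le4(\sum_aq_a|g_a|)^2$, whose $L^2$ norm is at most $7Lm^2$. So $\EE1_{\Ee^c}|\xi^\top H\xi|\le7Lm^2e^{-3\Lambda}\le7L\epsilon$. As $\EE\xi^\top H\xi=\operatorname{tr}(H\Sigma)$, this proves \eqref{eq:claim}.

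Let $T_{ab}=H_{ab}1\{a\in S\text{ or }b\in S\}$ and $\tau=\|T\|_F=E(q,S)$, which we may assume positive. The symmetric matrix $T$ has rank at most $2r$. Write $T/\tau=T^+-T^-$ for the decomposition into positive and negative spectral parts. Then $\|T^\pm\|_F\le1$ and $\operatorname{tr}(T^++T^-)\le\sqrt{2r}$. The set
\[
S'=\{a:\ T^+_{aa}+T^-_{aa}>Lq_a\}
\]
thus has $q(S')\le\sqrt{2r}/L$. Let $\Sigma^\pm$ be $T^\pm$ with the rows and columns in $S'$ set to zero. Both matrices satisfy \eqref{eq:claim}, so
\[
\tau^2-E(q,S')^2\le\sum_{a,b\notin S'}T_{ab}^2=\tau\operatorname{tr}\big(H(\Sigma^+-\Sigma^-)\big)\le2\eta\tau .
\]
It follows that $\tau\le E(q,S')+2\eta$.
\end{proof}

\begin{lemma}[Reduction to few atoms]\label{lem:sparsify}
Let $s\ge\max(1,q(S))$ and $D=\lceil2d^2(\Lambda+1)\rceil$. There is an intensity $q'$ of total mass $m$, with at most $4D^3s^2$ support points in $S$, such that
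\[
E(q,S)\le(1+1/\Lambda)\,E(q',S)+2\epsilon .
\]
\end{lemma}

\begin{proof}
We may assume $q(S)>0$. Let $\nu$ be the normalized restriction of $q$ to $S$. For an integer $M$, let $q^M$ equal $q$ outside $S$, and $q(S)\nu_M$ on $S$, where $\nu_M$ is the empirical measure of $M$ independent draws from $\nu$.

Draw independently $a,b\sim q/m$ and two Poisson samples $\Pi,\Pi'$ of intensity $q$. Then
\begin{equation}\label{eq:rep}
E(q,S)^2=\EE\big[m^2\,1\{a\in S\text{ or }b\in S\}\,\Delta_a\Delta_bf(\Pi)\,\Delta_a\Delta_bf(\Pi')\big],
\end{equation}
and the integrand is bounded by $16m^2$. Condition on the sample sizes, on which of all these points lie in $S$, and on the values of the others. This information has the same law under $q$ and $q^M$. The remaining points, say $J$ of them, are i.i.d.\ from $\nu$ in the first case and from $\nu_M$ in the second.

The number $J$ is stochastically at most $2+\Poi(2s)$, so $\EE e^J\le e^{6s}$. Put $J_0=D\lceil s\rceil$. Discarding the event $J>J_0$ changes \eqref{eq:rep} by at most $16m^2e^{6-D}\le e^{-2\Lambda}$, under either intensity.

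Drawing $J$ points from $\nu_M$ amounts to drawing $J$ uniform indices in $[M]$. Their coincidences form a given partition $\pi$ of $[J]$ with probability $p_\pi(1/M)$, where
\[
p_\pi(u)=u^{J-|\pi|}\prod_{k=1}^{|\pi|-1}(1-ku).
\]
After averaging over $\nu_M$, the blocks of $\pi$ receive independent values from $\nu$, whatever $M$ is. Adding the points one at a time shows that, for complex $u$,
\[
\sum_\pi|p_\pi(u)|\le\prod_{i<J}(1+2i|u|)\le e^{J^2|u|}.
\]
At $u=0$, only the partition into singletons remains. The truncated expectation is therefore a real polynomial $\psi$ in $u=1/M$, with $|\psi(u)|\le16m^2e^{J_0^2|u|}$ and
\[
|\psi(0)-E(q,S)^2|\le e^{-2\Lambda},\qquad|\psi(1/M)-\EE E(q^M,S)^2|\le e^{-2\Lambda}.
\]

The function $\phi(z)=\psi(z/J_0^2)$ is bounded by $16e^2m^2\le e^{5\Lambda}$ on $|z|\le2$. Let $p$ be its Taylor polynomial from Lemma~\ref{lem:markov}. Every point of $[0,1]$ is within $1/D$ of the grid $\Gamma=\{J_0^2/M:\ J_0^2\le M\le DJ_0^2\}$. By Markov's inequality,
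\[
\max_{[0,1]}|p|\le\max_\Gamma|p|+\frac{2d^2}{D}\max_{[0,1]}|p|,
\]
so $|p(0)|\le(1+1/\Lambda)\max_\Gamma|p|$. Since $p(0)=\psi(0)$, we obtain
\[
E(q,S)^2\le(1+1/\Lambda)\max_{J_0^2\le M\le DJ_0^2}\EE E(q^M,S)^2+4e^{-2\Lambda}.
\]
Take a maximizing $M$, and a realization $q'$ of $q^M$ for which $E(q',S)^2$ is at least its mean. It has at most $DJ_0^2\le4D^3s^2$ support points in $S$.
\end{proof}

\begin{proof}[End of the proof of Prop.~\ref{prop:poisson}]
Let $\omega(s)=\sup\{E(q,S):\ q(\Xx)=m,\ q(S)\le s\}$. By \eqref{eq:row}, $\omega(1)\le C\Lambda^4\epsilon$. For $s\ge1$, apply Lemma~\ref{lem:sparsify}, then apply Lemma~\ref{lem:rank} to $q'$ with $L=\sqrt{32D^3}\le C\Lambda^5$. The resulting set has $q'(S')\le s/2$, so
\[
\omega(s)\le(1+1/\Lambda)\,\omega(s/2)+C\Lambda^{10}\epsilon .
\]
Iterating $\lceil\log_2m\rceil\le2\Lambda$ times gives $\|\nabla^2\Phi(q)\|_q\le\omega(m)\le C\Lambda^{11}\epsilon$. Applying this bound to \eqref{eq:pin} gives
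\[
\|\nabla^3\Phi(q)\|_q^2=\sum_aq_a\|\nabla^2\partial_a\Phi(q)\|_q^2\le Cm\Lambda^{26}\epsilon^2 . \qedhere
\]
\end{proof}

\section{Upper bounds: proofs}\label{app:upper}

\subsection{Variance of subgraph averages}

For a permutation-invariant function $F$ of labelled graphs of size $m$, let $U_nF$ be its average over the induced subgraphs of size $m$ in a graph of size $n\ge m$.

\begin{lemma}\label{lem:var}
If $|F|\le1$, then $\Var U_nF\le m/n$ on every LPM. Assume also that $|\EE F|\le\epsilon$ on every block model, where $0<\epsilon\le1$, and put $\Lambda=2+\log(m/\epsilon)$. Then on every LPM,
\[
\sqrt{\Var U_nF}\le C\Lambda^{13}\Big[\epsilon\Big(\frac mn\Big)^{1/2}+\min(1,\epsilon\sqrt m)\Big(\frac mn\Big)^{3/2}+\Big(\frac mn\Big)^2\Big].
\]
\end{lemma}
\begin{proof}
On a block model, $F$ is a symmetric function of $m$ i.i.d.\ latent variables, and changing their law gives another block model. Both claims then follow from \eqref{eq:hoeffding}, $\sum_{k\geq1}W_k\le1$, and Thm.~\ref{thm:levels}.

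For a general LPM $\Pp$, draw a graph of size $M$. Let $\Pp_M$ be the block model whose latent variables are uniform among its nodes, with the edges, features and labels of that graph. In any LPM, $\Var U_nF$ is half the expected squared difference between the values of $U_nF$ on the two halves of a graph of size $2n$. Such a graph drawn from $\Pp_M$, averaged over $\Pp_M$, has the law prescribed by $\Pp$ conditionally on no latent variable being repeated. A repetition has probability at most $2n^2/M$. So the variance under $\Pp$ is the limit, as $M\to\infty$, of the expected variance under $\Pp_M$.
\end{proof}

The first claim, together with the bias bound $C_0m^{-\beta}$, proves part 1 of Thm.~\ref{thm:single}.

\subsection{Proof of Thm.~\ref{thm:upper}}

We may assume $\beta\le2/3$, since lowering a larger $\beta$ to $2/3$ changes neither $m$ nor $\gamma$. Then $m^{-\beta}\le2n^{-\gamma}$, so the bias is at most $2C_0n^{-\gamma}$.

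For $t=2,4,\dots,m$ and a graph of size $t$, let $F^{(t)}$ be the empirical risk of $h$ minus its subgraph risk at size $t/2$. Then $|F^{(t)}|\le1$, and uniform transferability gives $|\EE F^{(t)}|\le\min(1,3C_0t^{-\beta})$ on every LPM. Averaging over nested subsets gives the exact identity
\[
\hR_m(h)=\hR_1(h)+\sum_tU_nF^{(t)} .
\]
By Lemma~\ref{lem:var} and the triangle inequality in $L^2$,
\[
\sqrt{\Var\hR_m(h)}\le n^{-1/2}+C\log^{13}n\sum_t\Big[\frac{t^{1/2-\beta}}{n^{1/2}}+t^{\bar\beta-\beta}\Big(\frac tn\Big)^{3/2}+\Big(\frac tn\Big)^2\Big].
\]
The first term in brackets is at most $\max(n^{-1/2},m^{-\beta})$. The second increases with $t$, and is at most $m^{-\beta}$ because $m^{3/2+\bar\beta}\le n^{3/2}$. The third is at most $n^{-4\bar\beta/(3+2\bar\beta)}\le n^{-\gamma}$, because $4\bar\beta\ge3\beta$. There are at most $\log_2n$ values of $t$. \qed

\subsection{Proof of Cor.~\ref{cor:class}}

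The $B$ induced graphs are independent. Let $\eta$ be the bound of Thm.~\ref{thm:upper} at size $\lfloor n/B\rfloor$. Each estimate is within $2\eta$ of $\Rr(h)$ with probability at least $3/4$. By Hoeffding's inequality, so is the median, except with probability $e^{-B/8}\le\delta/\mathcal N$. A union bound gives $\Rr(\hat h)\le\Rr^{\Hh_0}+4\eta$. Comparing expected risks at size $n$ gives $\Rr^{\Hh_0}\le\Rr^\Hh+L_\ell n^{-1/2}+2C_0n^{-\beta}$. We conclude using $\gamma\le\min(\beta,1/2)$. \qed

\section{Lower bounds: proofs}\label{app:lower}

We use the following standard fact. If $\theta$ is a uniform sign, and the two conditional laws of the data are at total variation distance at most $\tau$, then every guess of $\theta$ is wrong with probability at least $(1-\tau)/2$.

\subsection{Proof of Prop.~\ref{prop:erm}}

Let $k=\lceil\beta\rceil$ and write $(s)_k=s(s-1)\cdots(s-k+1)$. For integers $0\le s\le t$, put $g_t(s)=(-1)^s4^k(s)_k(t-s)_k/t^{2k}$, with $g_0=0$. Then $|g_t|\le1$. For $t>2k$, $S\sim\mathrm{Bin}(t,p)$ and $v=4p(1-p)$,
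\[
|\EE g_t(S)|=\frac{(t)_{2k}}{t^{2k}}\,v^k\,|1-2p|^{t-2k}\le v^ke^{-v(t-2k)/2}\le\Big(\frac{2k}{t-2k}\Big)^k .
\]
For features in $\{0,1\}$, define
\[
h(A,Z)_i=\tfrac12+\tfrac12(-1)^{z_i}g_{n-1}\Big(\sum_{j\ne i}z_j\Big).
\]
By \eqref{eq:abs} and independence, $h$ is uniformly $\beta$-transferable with limit risk $1/2$. The second predictor is the constant $1/4$. With fair features and zero labels, its empirical and limit risks are $1/4$, whereas $\hR(h;G)=\frac12+\frac12(-1)^{\sum_iz_i}+o_\PP(1)$. So ERM selects $h$ with probability tending to $1/2$. \qed

\subsection{Proof of Thm.~\ref{thm:single}, part 2}\label{app:cliques}

Let $\delta=1/(4\sqrt n)$. In the model $\Pp_\theta$, take $y_i=x_i\sim\mathrm{Ber}((1+\theta\delta)/2)$, and join two nodes when their latent variables agree. The Kullback--Leibler divergence between the two laws of the data is at most $3n\delta^2$. By Pinsker's inequality, their total variation distance is below $1/3$.

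Let $t$ be the largest odd integer not exceeding $n^{1/(1+2\beta)}$. On graphs with at most $t$ nodes, let $h_+=1/2$. On larger graphs, let its value at node $i$ be the fraction of $t$-subsets of the other nodes in which neighbors of $i$ form a majority. Let $h_-=1-h_+$. On $\Pp_\theta$ and at every size above $t$, the risks of $h_\theta$ and $h_{-\theta}$ are $\frac12-\Delta$ and $\frac12+\Delta$, where
\[
\Delta=\PP\big(\mathrm{Bin}(t,\tfrac{1+\delta}2)>\tfrac t2\big)-\tfrac12
=t\binom{t-1}{(t-1)/2}\int_{1/2}^{(1+\delta)/2}\big(p(1-p)\big)^{(t-1)/2}dp .
\]
The central binomial coefficient lies between $2^{t-1}/\sqrt{2t}$ and $2^{t-1}/\sqrt t$, and $t\delta^2\le1/16$. So $c\sqrt{t/n}\le\Delta\le\sqrt{t/n}\le t^{-\beta}$. In particular, both predictors are $\beta$-transferable with $C_0=1$.

The two models differ by flipping all labels. Hence the two limit risks of any risk-transferable predictor sum to $1$. Guess $\theta$ to be a model on which $\hat h$ has the smaller risk. When this guess is wrong, $\Rr(\hat h)\ge1/2=\Rr^\Hh+\Delta$. This has probability at least $1/3$ on one of the models. \qed

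\subsection{Proof of Thm.~\ref{thm:lower}}

For $\beta>2/3$, use the models of App.~\ref{app:cliques} and the constant predictors $0$ and $1$, whose risks are $(1\pm\theta\delta)/2$. From now on $\beta\le2/3$. For a large integer $j$, put
\[
N=2^j,\qquad\lambda=\log N,\qquad m=m_j=\big\lceil N^{2/(3+2\bar\beta)}\big\rceil .
\]
All statements below hold for $j\ge j_0$, where $j_0\ge22$ depends only on $\beta$. In particular,
\begin{equation}\label{eq:scales}
\sqrt N\le m,\qquad m^{3/2}\le N\le m^{3/2+\beta}.
\end{equation}

\subsubsection{A hidden sign}

Let $\Omega=[N]\times\{\pm1\}^3$. We call $(a,s^1,s^2,s^3)\in\Omega$ a \emph{symbol}, and $a$ its \emph{site}. For a distribution $Q$ on $\Omega$, let $p$ be the law of the site and $\mu^i=\EE_Q[s^ie_a]\in\RR^N$, so that $|\mu^i_a|\le p_a$. Given a tensor $K\in\RR^{N\times N\times N}$, viewed as a trilinear form, put $T(Q)=K(\mu^1,\mu^2,\mu^3)$.

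For a sign $\theta$ and $u=(u^1,u^2)$ uniform in $\{\pm1\}^N\times\{\pm1\}^N$, define
\[
u^3_a=\theta\operatorname{sign}K(u^1,u^2,e_a).
\]
Let $Q_{\theta,u}$ be the law of $(a,u^1_a,u^2_a,u^3_a)$ for a uniform site $a$.

\begin{lemma}\label{lem:tensor}
There is a tensor $K$ with the following properties.
\begin{enumerate}
\item[(a)] Its entries are at most $\lambda$ in absolute value, and $|K(v^1,v^2,v^3)|\le C\sqrt N$ for all unit vectors $v^1,v^2,v^3$.
\item[(b)] With probability at least $0.99$ over $u$, we have $\theta\,T(Q_{\theta,u})\ge1/(2N)$.
\item[(c)] For $n\le N^{2/3}/10$, the mixtures $\EE_uQ_{+,u}^{\otimes n}$ and $\EE_uQ_{-,u}^{\otimes n}$ are at total variation distance at most $1/10$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take i.i.d.\ standard Gaussian entries. The supremum over unit vectors is at most twice the maximum over triples from a $\frac16$-net of the sphere, which can be chosen of size at most $13^N$. Union bounds give (a) with probability $1-o(1)$.

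Given $u$, the variables $K(u^1,u^2,e_a)/N$ are i.i.d.\ standard Gaussian, and $N\theta\,T(Q_{\theta,u})$ is the mean of their absolute values. Since $\sqrt{2/\pi}>1/2$, the inequality in (b) fails with probability $o(1)$ over $(K,u)$. So (b) holds with probability $1-o(1)$ over $K$.

For (c), it suffices to take $n=\lfloor N^{2/3}/10\rfloor$. Condition on the sampled sites, which form a set $S$ of size $k\le n$. Let $\chi^2_S$ be the $\chi^2$ divergence of the law of $(u^1_S,u^2_S,u^3_S)$ from the uniform law. It does not depend on $\theta$. With an independent copy $\tilde u$ of $u$ and the same $K$,
\[
1+\chi^2_S=2^k\,\PP\big(u^3_S=\tilde u^3_S\ \big|\ u^1_S=\tilde u^1_S,\ u^2_S=\tilde u^2_S\big).
\]
Put $\rho_i=\langle u^i,\tilde u^i\rangle/N$ for $i=1,2$. As functions of $K$, the Gaussian pairs $(K(u^1,u^2,e_a),K(\tilde u^1,\tilde u^2,e_a))$ are independent over $a$, with correlation $\rho_1\rho_2$. Their signs agree with probability $\frac12+\frac1\pi\arcsin(\rho_1\rho_2)\le\frac12(1+|\rho_1\rho_2|)$.

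Under the conditioning, $\rho_1$ and $\rho_2$ are independent copies of $(k+\xi)/N$, where $\xi$ is a sum of $N-k$ fair signs. Using $\EE e^{s\xi^2}\le(1-2sN)^{-1/2}$ for $0\le s<1/(2N)$, we get
\[
1+\EE_K\chi_S^2\le\EE e^{n|\rho_1\rho_2|}\le\big(\EE e^{n\rho_1^2/2}\big)^2\le\frac{e^{2n^3/N^2}}{1-2n/N}\le1.0025 .
\]
By the triangle inequality through the uniform law, the distance in (c) is at most $\EE_S\sqrt{\chi^2_S}$. Its mean over $K$ is thus at most $1/20$, and (c) holds with probability at least $1/2$. Some $K$ satisfies all three properties.
\end{proof}

We fix such a tensor for each $j$, and call $u$ \emph{good} when the inequality in (b) holds.

\subsubsection{A statistic with uniformly small mean}

\begin{lemma}\label{lem:stat}
There is $F^\circ:\Omega^{5m}\to[-1,1]$ such that $|\EE F^\circ|\le m^{-\beta}$ under every i.i.d.\ law, and $\theta\,\EE F^\circ\ge m^{-\beta}/(6\lambda^4)$ under $Q_{\theta,u}$ whenever $u$ is good.
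\end{lemma}

\begin{proof}
Split the sample into five groups of size $m$. For $i=1,2,3$, let $\hat\mu^i$ be the empirical mean of $s^ie_a$ in group $i$, and put $V=K(\hat\mu^1,\hat\mu^2,\hat\mu^3)$. Then $\EE V=T(Q)$ and $|V|\le\lambda$. Let $\Ee$ be the event that the first $t=\lfloor\sqrt N\rfloor$ sites of group 4 are distinct, and that no site occurs four or more times in group 5. Define
\[
F^\circ=1_\Ee\,\max\big(-1,\min(1,\kappa V)\big),\qquad\kappa=Nm^{-\beta}\lambda^{-4}.
\]
Call $Q$ \emph{regular} if $\|p\|_2\le10\lambda/\sqrt N$ and $\|p\|_\infty\le10\lambda/m$.

\emph{Irregular laws.} The probability of seeing no repeated site decreases with the number of draws, and $\PP(\Poi(t)\le t)\ge1/2$. So the test on group 4 is passed with probability at most
\[
2\prod_a(1+tp_a)e^{-tp_a}\le2(1+t\|p\|_2)e^{-t\|p\|_2}.
\]
Here we used that $x\mapsto\sqrt x-\log(1+\sqrt x)$ is concave and vanishes at $0$, hence is subadditive. If $\|p\|_2>10\lambda/\sqrt N$, this bound is below $N^{-5}$. If $\|p\|_\infty>10\lambda/m$, the test on group 5 is passed with probability at most $\PP(\mathrm{Bin}(m,10\lambda/m)\le3)\le N^{-5}$. Thus $|\EE F^\circ|\le N^{-5}\le m^{-\beta}$ for irregular $Q$.

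\emph{Regular laws.} Put $\delta^i=\hat\mu^i-\mu^i$. For a fixed $\zeta\in\RR^N$, the inequalities of Hoeffding and Bernstein give, with probability at least $1-N^{-10}$,
\[
\text{(i)}\ \ |\langle\zeta,\delta^i\rangle|\le C\sqrt{\lambda/m}\,\|\zeta\|_\infty,\qquad
\text{(ii)}\ \ |\langle\zeta,\delta^i\rangle|\le C\lambda\|\zeta\|_2/m .
\]
For (ii), note that one summand has variance at most $\|p\|_\infty\|\zeta\|_2^2$. We expand $V$ into eight terms. We bound them using Lemma~\ref{lem:tensor}(a), the bound $\|\mu^i\|_2\le10\lambda/\sqrt N$, independence of the groups, and union bounds over $O(N^2)$ events.
\begin{itemize}
\item The term with no $\delta$ is $T(Q)$, and $|T(Q)|\le C\lambda^3/N$.
\item We have $\|K(\cdot,\mu^2,\mu^3)\|_2\le C\lambda^2/\sqrt N$. By (ii), $|K(\delta^1,\mu^2,\mu^3)|\le C\lambda^3/(m\sqrt N)$.
\item We have $\|K(e_a,\cdot,\mu^3)\|_2\le C\lambda$ for every $a$. By (ii), $\max_a|K(e_a,\delta^2,\mu^3)|\le C\lambda^2/m$. Then by (i), $|K(\delta^1,\delta^2,\mu^3)|\le C\lambda^3m^{-3/2}$.
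\item Three applications of (i) give $|K(\delta^1,\delta^2,\delta^3)|\le C\lambda^3m^{-3/2}$.
\end{itemize}
The other terms are symmetric to these. By \eqref{eq:scales}, with probability at least $1-N^{-5}$ we have $|V|\le\lambda^4m^{-3/2}$, and so $|\kappa V|\le1$. Since $|\kappa V|\le N$ always, and $\Ee$ is independent of $V$,
\[
\big|\EE F^\circ-\PP(\Ee)\,\kappa\,T(Q)\big|\le N^{-4}.
\]
Hence $|\EE F^\circ|\le Cm^{-\beta}/\lambda+N^{-4}\le m^{-\beta}$. Finally, $Q_{\theta,u}$ has uniform sites, so it is regular, and
\[
\PP(\Ee)\ge\Big(1-\frac{t^2}{2N}\Big)\Big(1-\frac{m^4}{24N^3}\Big)\ge0.4 .
\]
For good $u$, this gives $\theta\,\EE F^\circ\ge0.2\,m^{-\beta}\lambda^{-4}-N^{-4}\ge m^{-\beta}/(6\lambda^4)$.
\end{proof}

\subsubsection{Writing the symbols in the edges}

Let $k=j+3$, $l=k+3$ and $I=\{1,\dots,k-1,k+1\}\subset\mathbb Z/l\mathbb Z$. Since $|\Omega|=2^k$, we may identify $\Omega$ with $\{0,1\}^I$. Define a pattern graph $H_j$ as follows. Its \emph{frame} vertices $c_i$, $i\in\mathbb Z/l\mathbb Z$, form the complement of the $l$-cycle. For each $i\in I$, a \emph{pendant} vertex $b_i$ is joined to $c_i$ only.

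To a distribution $Q$ on $\Omega$, associate a block model $\Pp_j(Q)$ with no features and with all labels zero. It has one block for each vertex of $H_j$. These blocks have equal masses summing to $1/2$, and are joined as in $H_j$. It also has a \emph{data} block of mass $Q(\omega)/2$ for each $\omega\in\Omega$, joined to $b_i$ exactly when $\omega_i=1$. There are no other edges, and none inside a block.

\begin{lemma}\label{lem:rigid}
Let $j'\ge j_0$. If a graph drawn from $\Pp_j(Q)$ contains an induced copy of $H_{j'}$, then $j'=j$, and each vertex of the copy lies in the block of the same name.
\end{lemma}
\begin{proof}
Every frame vertex of $H_{j'}$ lies in a triangle, while nodes of pendant and data blocks lie in none. Distinct frame vertices have distinct neighborhoods, so they lie in distinct frame blocks. Taking complements, we find an induced cycle of length $j'+6$ in the cycle of length $j+6$. Hence $j'=j$, and the frame is placed by a symmetry of the cycle.

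A node adjacent to exactly one vertex of this frame must lie in the corresponding pendant block. So the symmetry preserves $I$. It fixes $k$, the only point outside $I$ with both cycle neighbors in $I$. It also fixes $k+1$, the only point of $I$ with no cycle neighbor in $I$. A symmetry of a cycle that fixes two adjacent points is the identity.
\end{proof}

We now define a statistic $F_j$ on ordered graphs with $21m$ nodes. Look for the lexicographically first induced copy of $H_j$ among the first $m$ nodes, where adjacency means $a_{ii'}=1$. If there is one, consider those of the other $20m$ nodes that have no neighbor in its frame. Each of them yields a symbol, read from its adjacency to the pendant vertices. If there are at least $5m$ symbols, apply $F^\circ$ to the first $5m$. In all other cases, return $0$.

In any LPM, condition on the first $m$ latent variables and the edges between these nodes. The adjacency vectors of the other nodes to them are then i.i.d. Conditioning further on which nodes yield a symbol, the symbols are i.i.d.\ from some law. So Lemma~\ref{lem:stat} gives
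\begin{equation}\label{eq:small}
|\EE F_j|\le m_j^{-\beta}\qquad\text{on every LPM}.
\end{equation}
On $\Pp_j(Q_{\theta,u})$, the first $m\geq 2^{j/2}$ nodes meet all $2k+3$ pattern blocks with probability $1-o(1)$. At least $5m$ of the other nodes are data nodes, also with probability $1-o(1)$. By Lemma~\ref{lem:rigid}, their symbols are read correctly, and no other pattern occurs. Therefore, on this model and for good $u$,
\begin{equation}\label{eq:signal}
\theta\,\EE F_j\ge\frac{m_j^{-\beta}}{12\lambda^4},\qquad \EE F_{j'}=0\quad(j'\ne j).
\end{equation}

\subsubsection{The two predictors}

Let $\bar F_j(A)$ be the average of $F_j$ over all ordered tuples of $21m_j$ distinct nodes. Write $|A|$ for the number of nodes, and $A_{-i}$ for the graph without node $i$. Define
\[
\Psi(A)=\sum_{j\ge j_0:\ 21m_j\le|A|}j^{-2}\bar F_j(A),\qquad h_\pm(A)_i=\frac{1\pm\Psi(A_{-i})}2 .
\]
Since $\sum_{j\ge22}j^{-2}\le1/21$, these are equivariant predictors with values in $[0,1]$. The label $y_1$ is independent of $A_{-1}$, so by \eqref{eq:abs},
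\[
\Rr^{(t)}(h_\pm)=\frac12\pm\frac12\,\EE[1-2y_1]\sum_{j\ge j_0:\ 21m_j<t}j^{-2}\,\EE F_j .
\]
By \eqref{eq:small}, each omitted term has $|\EE F_j|\le(21/t)^\beta\le21t^{-\beta}$. Hence $h_+$ and $h_-$ are uniformly $\beta$-transferable with $C_0=1$.

Given a large $n$, take the least $j$ with $n\le N^{2/3}/10$. Then $m_j^{-\beta}\ge cn^{-\gamma}$ and $j\le C\log n$. Draw $\theta$ and $u$ uniformly, and draw the training graph from $\Pp_j(Q_{\theta,u})$. When $u$ is good, \eqref{eq:signal} gives
\[
\theta\big(\Rr(h_+)-\tfrac12\big)=\theta\big(\tfrac12-\Rr(h_-)\big)\ge c\,n^{-\gamma}\log^{-6}n .
\]
The training graph can be generated from $n$ i.i.d.\ symbols and independent randomness. By Lemma~\ref{lem:tensor}(c), every guess of $\theta$ is therefore wrong with probability at least $0.45$. With probability at least $0.44$, the guess is wrong and $u$ is good.

A selection rule defines the guess $\theta=+$ if and only if $\hat h=h_-$. An estimator of $\Rr(h_+)$ defines the guess $\theta=+$ if and only if it exceeds $1/2$. On the event above, the excess risk or the estimation error is at least $c\,n^{-\gamma}\log^{-6}n$. Hence this has probability at least $1/3$ for some fixed $(\theta,u)$. \qed

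\end{document}
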